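# Online Convex Optimization With Long-Term Constraints: The Minimax Rate for General Classes of Dynamic Benchmarks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies online convex optimization in which time-varying constraints need to hold only in the long run, for the benchmark as well as for the agent. The benchmark is any action sequence, from a prescribed class, whose accumulated constraint deficit never exceeds $B$. For gradient feedback, we determine the minimax sum of regret and constraint violation, up to logarithmic factors, for every class whose unconstrained regret is at least of order $\sqrt T$. It equals the unconstrained minimax regret plus $\sup_{1\le\epsilon\le B}\epsilon\sqrt{1+N(\epsilon)}$, where $N$ is a combinatorial dimension of the class alone. No Slater condition is needed. Two-point bandit feedback in $\mathbb R^n$ costs at most a further factor $\tilde O(\sqrt n)$. We then evaluate the rate for sequences of drift at most $\Delta$ in every dimension. In fixed dimension, drift and deficit interact through the term $B^{3/4}(T\Delta)^{1/4}$. Finally, an algorithm with closed-form updates is shown to attain the optimal dimension-free rate.**

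***Index Terms*—Bandit feedback, dynamic regret, long-term constraints, minimax rate, online convex optimization (OCO).**

## I. Introduction

Many sequential decision problems have constraints that matter only on average. A microgrid may run a deficit in one hour and repay it in the next. A data center may let a queue grow while electricity is expensive. In online convex optimization (OCO) [1], such problems are modeled by an agent who picks $x_t$ before learning a convex loss $f_t$ and a convex constraint function $g_t$, and who would like to solve
$$\min_{x_1,\dots,x_T\in\mathcal X}\ \sum_{t=1}^Tf_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^Tg_t(x_t)\preceq0.\tag{1}$$

Cao and Liu [2] state (1) as the agent's goal, but measure regret against the per-slot optima, which satisfy $g_t\preceq0$ at every time. When these optima have drift (path length) $\Delta\ge1$, they obtain regret $O(\sqrt{T\Delta})$ and violation $O(T^{3/4}\Delta^{1/4})$ under gradient and two-point bandit feedback. Per-slot feasible benchmarks are also used in [3]–[6]. The violation has been reduced to $\tilde O(\sqrt T)$ for static benchmarks [5], and to $O(\sqrt{T(1+\Delta)})$ for dynamic ones when the feasible sets are revealed [6]. However, such a benchmark never borrows, so it forgoes the gain that a long-term constraint is meant to allow.

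Benchmarks that borrow are harder to match. Mannor *et al.* [7] showed that sublinear regret and violation are impossible if borrowing is unrestricted. For a fixed action that is feasible over windows of length $K$, Liakopoulos *et al.* [8] bounded both by $O(K^{1/3}T^{2/3})$, using the drift-plus-penalty method [9]. The closest work is by Braverman *et al.*, who compete with experts that approximately pace a budget [10], [11]. In [10], a persistent deviation of size $B$ from the pace costs $\sqrt{BT}$, which is tight for a benchmark that changes freely between windows. To our knowledge, the cost of borrowing has not been determined for a general given class of benchmarks, or for the slowly drifting sequences of [2].

We determine this cost. Our contributions are as follows.

1) For an arbitrary class of action sequences, we give an algorithm whose regret is at most twice that of any given unconstrained learner for the class. Its violation is controlled by a combinatorial dimension of the class (Theorem 1). A bandit version loses a factor $\tilde O(\sqrt n)$ (Theorem 2).

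2) We prove a matching lower bound for each individual class (Theorem 3 and Corollary 1).

3) For sequences of drift at most $\Delta$ in the unit ball of $\mathbb R^n$, we show that the minimax rate is, up to logarithmic factors,
$$\sqrt{T(1+\Delta)}+\min\Big\{\sqrt{BT},\ B^{2/3}T^{1/3}(1+\Delta)^{1/6},\ B\sqrt n+B^{3/4}(T\Delta)^{1/4}n^{1/8}\Big\}\tag{2}$$
(Theorem 4). A closed-form algorithm attains the first two terms of the minimum (Theorem 5).

Several tools are borrowed. Our dimension is a time-ordered variant of the sequential fat-shattering dimension [12]. Lemma 1 adapts the expert constructions of [12]–[14], and chaining with exponential weights goes back to [15]. Our epochs are a discrete form of the exponential penalty in [5]. Martingale prices appear in the lower bound of [10], and the dyadic Laplace noise in Appendix D comes from [16].

Section II formulates the problem. Sections III and IV treat gradient and bandit feedback. Section V proves the lower bound, Section VI treats bounded drift, and Section VII concludes.

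## II. Problem Formulation

### A. Benchmarks and Performance Metrics

At each time $t=1,\dots,T$, with $T\ge2$, the agent submits $x_t\in\mathcal X\subset\mathbb R^n$. She incurs the loss $f_t(x_t)$ and the constraint values $g_t^i(x_t)$, $i=1,\dots,m$.

The *queue* of a real sequence $(c_t)$ is defined by $q_0=0$ and $q_t=(q_{t-1}+c_t)^+$. Equivalently, $q_t=\max_{0\le s\le t}(c_{s+1}+\dots+c_t)$. Hence
$$c_t\le q_t-q_{t-1},\qquad|q_t-q_{t-1}|\le|c_t|.\tag{3}$$
The queue is monotone in $(c_t)$. If every partial sum of $(c_t)$ changes by at most $\epsilon$, then $q_t$ changes by at most $2\epsilon$.

*Definition 1:* The *backlog* $\mathtt{Back}(u)$ of $u\in\mathcal X^T$ is the largest value reached by the queues of the $m$ sequences $(g_t^i(u_t))_t$. Given a nonempty class $\mathcal U\subset\mathcal X^T$ and $B\in[1,T]$, a benchmark $u$ is *admissible* if $u\in\mathcal U$ and $\mathtt{Back}(u)\le B$.

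In a microgrid, the backlog is the capacity of the initially full battery that $u$ needs. The agent knows $T$, $\mathcal U$ and $B$. Her performance is measured by
$$\mathtt{Reg}(u)=\sum_{t=1}^T[f_t(x_t)-f_t(u_t)],\qquad\mathtt{Vio}=\max_i\Big[\sum_{t=1}^Tg_t^i(x_t)\Big]^+.$$
Our lower bounds concern $\mathtt{Vio}$. Our upper bounds hold for the larger quantity $\mathtt{Back}(x)$.

### B. Feedback and Assumptions

Under *gradient feedback*, the agent observes $g_t^i(x_t)$ and (sub)gradients $\nabla f_t(x_t)$, $\nabla g_t^i(x_t)$ after acting. Under *bandit feedback*, she observes only the values of $f_t$ and of each $g_t^i$ at two points near $x_t$. Norms are Euclidean, and $\mathbb B$ is the unit ball.

*Assumption 1:* The set $\mathcal X\subset\mathbb B$ is closed and convex.

*Assumption 2:* The functions $f_t,g_t^i$ are convex and 1-Lipschitz, the reported subgradients lie in $\mathbb B$, and $|g_t^i|\le1$ on $\mathcal X$.

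The *minimax value* under gradient feedback is
$$\mathsf V(\mathcal U,B)=\inf\ \sup\ \mathbb E[\mathtt{Reg}(u)^++\mathtt{Vio}].$$
The infimum is over randomized algorithms, and the supremum is over function sequences and admissible $u$. The letters $C,c$ denote positive absolute constants that may change between lines. A tilde hides powers of $\log T$ and dependence on $m$.

### C. Two Measures of a Class

An *$R$-learner* is a deterministic online algorithm with actions in $\mathcal X$ such that $\sum_t\langle\ell_t,x_t-u_t\rangle\le R$ for all $\ell_1,\dots,\ell_T\in\mathbb B$ and all $u\in\mathcal U$. The infimum of such $R$ is the unconstrained minimax regret $\mathfrak R(\mathcal U)$.

The second measure describes how the class varies over successive intervals. A *probe* on a nonempty time interval $I$ is a functional $\phi(u)=\sum_{t\in I}\langle a_t,u_t\rangle$ with all $a_t\in\mathbb B$.

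*Definition 2:* Consider a complete binary tree in which each internal node carries a probe $\phi$ and a threshold $z$, and each node's interval lies strictly after its parent's. The tree is *$\epsilon$-shattered* by $\mathcal U$ if every root-to-leaf path is realized by some $u\in\mathcal U$. This means that $\phi(u)\ge z+\epsilon$ at each right turn and $\phi(u)\le z-\epsilon$ at each left turn. The *probe dimension* $N(\epsilon)$ is the largest depth of such a tree. We set
$$\Gamma=\Gamma(\mathcal U,B)=\sup_{1\le\epsilon\le B}\epsilon\sqrt{1+N(\epsilon)}.$$

The function $N$ is nonincreasing and at most $T$. It does not depend on the losses or the constraints.

## III. Long-Term Constraints With Gradient Feedback

### A. Algorithm Development

A Lagrangian analysis leaves the term $\sum_t\lambda_t(q_t-q_{t-1})$, where $q$ is the benchmark's queue. The usual bound $B+B\sum_t|\lambda_{t+1}-\lambda_t|$ leads to $\sqrt{BT}$. We instead let the multiplier respond to forecasts of $q$.

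*Lemma 1:* For each $\epsilon>0$, there is a family $\mathcal F_\epsilon$ of at most $(1+T(2T/\epsilon+2)^2)^{N(\epsilon)}$ rules with the following properties. Each rule maps $a_1,\dots,a_t\in\mathbb B$ to a number $\hat G_t$, with $\hat G_0=0$ and $|\hat G_t-\hat G_{t-1}|\le1$. For all $a_1,\dots,a_T\in\mathbb B$ and $u\in\mathcal U$, some rule satisfies
$$\Big|\hat G_t-\sum_{s\le t}\langle a_s,u_s\rangle\Big|\le4\epsilon\quad\text{for all }t.$$

*Proof:* See Appendix A. ■

Each constraint has its own multiplier, so we drop the index $i$. Write $y_t=g_t(x_t)$ and $a_t=\nabla g_t(x_t)$. Set $L=\lceil\log_2(2BT)\rceil$ and $\epsilon_k=2^{-k}B$.

Let $\mathcal Q_0$ contain only the zero sequence. For $1\le k\le L$, let $\mathcal Q_k$ contain, for each rule in $\mathcal F_{\epsilon_k/8}$, the queue of the sequence
$$y_t-\langle a_t,x_t\rangle+\hat G_t-\hat G_{t-1}.\tag{4}$$
Let $\mathcal D_k$ contain, for each pair $(q',q'')\in\mathcal Q_k\times\mathcal Q_{k-1}$, the sequence
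$$d_t=\Pi_{[0,6\epsilon_k]}(q'_t-q''_t+3\epsilon_k),$$
where $\Pi$ denotes projection. These families are counted with multiplicity, and their $t$th terms are known after time $t$. Define
$$W=\max\Big\{8\sqrt T,\ \max_{1\le k\le L}6\epsilon_k\sqrt{1+\ln|\mathcal D_k|}\Big\},\qquad\alpha_k=\frac{W}{(6\epsilon_k)^2}.$$
Lemma 1 gives $\ln|\mathcal D_k|\le CN(\epsilon_k/8)\log T$. Using $N\le T$ at scales below one, we obtain
$$W\le C(\Gamma+\sqrt T)\sqrt{\log T}.\tag{5}$$

The algorithm runs in epochs. In an epoch starting at $t_0$, the agent keeps her own queue $Q_t=(Q_{t-1}+y_t)^+$, with $Q_{t_0-1}=0$. For $t\ge t_0-1$, she sets $\lambda_{t+1}=\arg\max_{\lambda\in[0,1]}F_t(\lambda)$, where
$$F_t(\lambda)=\lambda Q_t-\sum_{s=t_0}^t\lambda_sy_s-LW\lambda^2+\sum_{k=1}^L\frac1{\alpha_k}\ln\sum_{d\in\mathcal D_k}\exp\Big(\alpha_k\Big[\sum_{s=t_0}^t\lambda_s(d_s-d_{s-1})-\lambda d_t\Big]\Big).\tag{6}$$
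Without the last sum, this is the familiar multiplier proportional to the agent's queue.

**Algorithm 1: Long-Term Constraints With Gradient Feedback.**

1. Take an $R$-learner with $R\ge1$. Set $V=m(R+5LW)$ and $\theta=V/R$.
2. Start an epoch. Reset the queues $Q^i$, and start a fresh copy of the learner, fed with zero vectors for all earlier times.
3. At time $t$, compute each $\lambda_t^i$ from (6) and submit the learner's action $x_t$.
4. Feed the learner $[\theta\nabla f_t(x_t)+\sum_i\lambda_t^ia_t^i]/(\theta+m)$, and update the queues.
5. If $\sum_iQ_t^i\ge4V$, halve $\theta$ and go to step 2. Otherwise go to step 3.

### B. Performance Analysis

We first bound the term left by the Lagrangian analysis.

*Lemma 2:* Suppose that $|y_t|\le1$ and that all members of the families $\mathcal Q_k$ change by at most 4 per step. Let $q$ be a sequence that, for each $k=0,\dots,L$, is uniformly within $\epsilon_k$ of a member of $\mathcal Q_k$. Then, at each time $t$ of an epoch,
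$$Q_t+\sum_{s=t_0}^t\lambda_s(q_s-q_{s-1}-y_s)\le5LW.$$

*Proof:* See Appendix B. ■

The epochs take the place of a Slater condition.

*Lemma 3:* Let $V,R\ge1$ and $|y_t^i|\le1$. Let $\theta$ start at $V/R$ and be halved as in step 5. Suppose that, at each time of each epoch,
$$\theta\sum_{s=t_0}^t[f_s(x_s)-f_s(u_s)]+\sum_iQ_t^i\le2V.\tag{7}$$
Then $\mathtt{Reg}(u)\le2R$, and the sum of $y_t^i$ over any interval is at most $5V(2+\log_2T)$.

*Proof:* Number the epochs $0,\dots,K$, so that epoch $k$ has $\theta=2^{-k}V/R$. By (7), the regret in an epoch $k<K$ is at most $-2^{k+1}R$, and the regret in epoch $K$ is at most $2^{K+1}R$. These bounds sum to $2R$.

The regret in an epoch is at least $-2T$, so $K\le1+\log_2T$. Each epoch contributes at most $4V+1\le5V$ to an interval sum. ■

*Theorem 1:* For every function sequence and every admissible $u$, Algorithm 1 satisfies
$$\mathtt{Reg}(u)\le2R,\qquad\mathtt{Back}(x)\le Cm\,(R+\sqrt T+\Gamma)\log^{5/2}T.$$

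*Proof:* Let $c_t^i=y_t^i+\langle a_t^i,u_t-x_t\rangle$, and let $q^i$ be its queue. Convexity gives $c_t^i\le g_t^i(u_t)$, so $0\le q_t^i\le B=\epsilon_0$. For $k\ge1$, Lemma 1 provides a sequence (4) whose partial sums are within $\epsilon_k/2$ of those of $c^i$. Its queue is within $\epsilon_k$ of $q^i$. The terms (4) have absolute value at most 3, so Lemma 2 applies to $q^i$.

Apply the learner's guarantee to its input, padded with zeros after time $t$. By (3), $\langle a_s^i,x_s-u_s\rangle\ge y_s^i-(q_s^i-q_{s-1}^i)$. Therefore
$$\theta\sum_{s=t_0}^t[f_s(x_s)-f_s(u_s)]+\sum_i\sum_{s=t_0}^t\lambda_s^i(y_s^i-q_s^i+q_{s-1}^i)\le(\theta+m)R.\tag{8}$$
Adding Lemma 2 for each $i$ bounds the left side of (7) by $\theta R+V\le2V$. Lemma 3 and (5) complete the proof. ■

*Remark 1:* The guarantee is deterministic, so the functions may be chosen adaptively. The families $\mathcal D_k$ can be exponentially large, and Algorithm 1 is not efficient in general. Section VI-B gives an efficient algorithm for bounded drift.

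## IV. Long-Term Constraints With Bandit Feedback

### A. Preliminaries

In this section, the functions are fixed in advance and $r\mathbb B\subset\mathcal X$ for some $r>0$. Write $g_t^0=f_t$ and $\xi=1/T$. Define
$$\bar g_t^i(x)=\mathbb E\,g_t^i((1-\xi)x+\xi rw),$$
where $w$ is uniform on $\mathbb B$. This function is convex and within $2\xi$ of $g_t^i$ on $\mathcal X$.

The agent draws $v_t$ uniformly from the unit sphere and queries $x_t^\pm=(1-\xi)x_t\pm\xi rv_t\in\mathcal X$. For a scale $\sigma\ge7$, she forms
$$y_t^i=\frac{g_t^i(x_t^+)+g_t^i(x_t^-)}{2\sigma},\qquad a_t^i=\frac{n(1-\xi)}{2\xi r\sigma}\,[g_t^i(x_t^+)-g_t^i(x_t^-)]\,v_t.\tag{9}$$
Then $|\sigma y_t^i-g_t^i(x_t)|\le2\xi$. By the smoothing identity of [17], in the two-point form of [18], the conditional mean of $a_t^i$ is $\nabla\bar g_t^i(x_t)/\sigma$. For a fixed $u$, the sums
$$E_t^i=\sum_{s\le t}\langle a_s^i-\nabla\bar g_s^i(x_s)/\sigma,\ u_s-x_s\rangle$$
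are therefore martingales.

*Lemma 4:* Let $\sigma=C\sqrt{n\log(mT)}$ with $C$ large enough. With probability at least $1-1/T$, all $a_t^i$ lie in $\mathbb B$ and, for all $s<t$,
$$|E_t^i-E_s^i|\le\sqrt{t-s}\quad(i\ge0),\qquad\Big|\sum_{j=s+1}^t\lambda_j^i(E_j^i-E_{j-1}^i)\Big|\le\sqrt{t-s}\quad(i\ge1).$$

*Proof:* We use concentration on the sphere, as in [19]. A 1-Lipschitz function $h$ of $v_t$ with mean zero satisfies $\mathbb P(|h|\ge z)\le2e^{-cnz^2}$ [20, Th. 5.1.4]. The quotient $[g_t^i(x_t^+)-g_t^i(x_t^-)]/(2\xi r)$ is odd and 1-Lipschitz in $v_t$.

Hence $\|a_t^i\|$ and the increments of $E^i$ are conditionally sub-Gaussian with scale $O(\sqrt n/\sigma)$. The multipliers lie in $[0,1]$ and are chosen before $v_t$. The sub-Gaussian form of Azuma's inequality and a union bound over $O(mT^2)$ events give the claim. ■

### B. Algorithm Development

The forecasts must now also cover the noise $E^i$. Consider all sequences with $E_0=0$ and $|E_t-E_s|\le\sqrt{t-s}$. Group them by the values $\lfloor E_t/\epsilon\rfloor$ at the multiples $t$ of $\lceil\epsilon^2\rceil$, and let $\mathcal E_\epsilon$ contain one member of each group. Members of a group differ by at most $3\epsilon$ at all times, and
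$$\ln|\mathcal E_\epsilon|\le(T/\epsilon^2)\ln(2\sqrt T/\epsilon+2).\tag{10}$$

**Algorithm 2: Long-Term Constraints With Bandit Feedback.** Run Algorithm 1 with three changes.

1. Use (9) in place of the values and gradients, replacing any $a_t^i\notin\mathbb B$ by zero.
2. For $k\ge1$, build $\mathcal Q_k$ from all pairs of a rule in $\mathcal F_{\epsilon_k/14}$ and a sequence $\hat E\in\mathcal E_{\epsilon_k/14}$, subtracting $\hat E_t-\hat E_{t-1}$ from (4).
3. Use $R'=R+\sqrt T+1$ in place of $R$ when setting $V$ and $\theta$.

### C. Performance Analysis

*Theorem 2:* Let $\sigma$ be as in Lemma 4. For each admissible $u$, with probability at least $1-1/T$, Algorithm 2 satisfies
$$\mathtt{Reg}(u)\le2\sigma R',\qquad\mathtt{Back}(x)\le Cm\sigma\,(R+\sqrt T+\Gamma)\log^{5/2}T.$$

*Proof:* By (10), the bound (5) still holds. Work on the event of Lemma 4, and let $q^i$ be the queue of
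$$c_t^i=y_t^i+\langle a_t^i,u_t-x_t\rangle-(E_t^i-E_{t-1}^i).$$
Convexity of $\bar g_t^i$ gives $\sigma c_t^i\le g_t^i(u_t)+6\xi$. Thus $q_t^i\le(B+6)/\sigma\le B$. For $k\ge1$, one of the pairs in step 2 approximates the partial sums of $c^i$ within $(4+3)\epsilon_k/14=\epsilon_k/2$. Members of $\mathcal Q_k$ change by at most 4 per step, so Lemma 2 applies.

Moreover,
$$\frac{f_t(x_t)-f_t(u_t)}\sigma\le\langle a_t^0,x_t-u_t\rangle+E_t^0-E_{t-1}^0+\frac{4\xi}\sigma.$$
By Lemma 4, inequality (8) therefore holds with $f_s/\sigma$ in place of $f_s$ and $R'$ in place of $R$. Apply Lemma 3 to the scaled functions and multiply by $\sigma$. Replacing $\sigma y_t^i$ by $g_t^i(x_t)$ changes an interval sum by at most 2. ■

The failure event adds at most 3 to $\mathbb E[\mathtt{Reg}(u)^++\mathtt{Vio}]$, so the bounds also hold in expectation up to this constant.

## V. A Matching Lower Bound

The sequences that realize a shattered tree need not have small backlog. The next lemma extracts branches on which the backlog can be controlled. Each extraction uses up only $O(\log T)$ bits of the number of leaves.

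*Lemma 5:* Let $\epsilon\ge1$, take an $\epsilon$-shattered tree, and identify each leaf with a sequence realizing its path. Let $S$ be a set of at least two leaves below a node $\nu$. Then there exist:

- a node $\nu'$ in the subtree of $\nu$, and an initial segment $I$ of its interval with $|I|\ge\epsilon/2$;
- 1-Lipschitz affine functions $h_t$, $t\in I$, with $|h_t|\le2$ on $\mathcal X$;
- numbers $z_\pm\in[-3\epsilon,3\epsilon]$ with $z_+-z_-\ge\epsilon$;
- sets $S_\pm\subset S$ of size at least $|S|/(96T^3)$, each contained in the subtree of a single child of $\nu'$.

For every $u\in S_\pm$, the partial sums of $h_t(u_t)$ over $I$ lie in $[-3\epsilon,3\epsilon]$, and the total is within $\epsilon/T$ of $z_\pm$.

*Proof:* See Appendix C. ■

*Theorem 3:* Fix any $\mathcal U$, any $B$, and any randomized algorithm, even one that sees $f_t$ and $g_t$ before choosing $x_t$.

(a) There are an instance with $m=1$ and an admissible $u$ such that $\mathbb E[\mathtt{Reg}(u)^++\mathtt{Vio}]\ge c\,\Gamma/\sqrt{\log T}$.

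(b) There is an instance with $m=2$, zero losses and an admissible benchmark such that $\mathbb E[\mathtt{Vio}]\ge c\,\Gamma/\sqrt{\log T}$.

*Proof:* Choose $\epsilon\in[1,B]$ with $\epsilon\sqrt{1+N(\epsilon)}\ge\Gamma/2$, and put $M=\lfloor N(\epsilon)/\log_2(96T^3)\rfloor$. It suffices to prove the lower bound $c\epsilon\sqrt{M+1}$. If $M$ is below an absolute constant, the instance $g_t^i\equiv B/T$ does this. We therefore assume that $M$ is large.

Let $\omega_1,\dots,\omega_M$ be independent uniform signs. Start from the root and all leaves of a shattered tree of depth $N(\epsilon)$. At stage $j$, apply Lemma 5 and call its interval $I_j$. Put $z_j=z_{\omega_j}$, and continue with the set $S_{\omega_j}$ and the child containing it.

The choice of $M$ leaves enough leaves for $M$ stages. The intervals are in chronological order, and $I_j$ and its functions $h_t$ depend only on $\omega_1,\dots,\omega_{j-1}$. Let $u$ be a leaf that survives all stages.

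Define prices by $\pi_1=1/2$ and
$$\pi_{j+1}=\pi_j-\omega_j\,\pi_j(1-\pi_j)/\sqrt M.$$
They form a martingale in $[0,1]$. The quantity $e_j=\pi_j(1-\pi_j)$ satisfies
$$\mathbb Ee_{j+1}=\mathbb E[e_j-e_j^2/M]\ge\Big(1-\frac1{4M}\Big)\mathbb Ee_j,$$
so $\mathbb Ee_j\ge3/16$ for $j\le M$.

With $z_0=\pi_0=0$, define for $t\in I_j$
$$\varphi_t(x)=h_t(x)-\frac{z_{j-1}}{|I_j|},\qquad\psi_t(x)=-\pi_jh_t(x)+\frac{\pi_{j-1}z_{j-1}}{|I_j|},$$
and let both vanish at all other times. Both are bounded by 8 in absolute value.

The constant terms cancel the benchmark's total from the preceding stage, up to $\epsilon/T$. A partial sum of $\varphi_t(u_t)$ or $\psi_t(u_t)$ thus consists of three parts: the current stage, the uncancelled part of the preceding stage, and the accumulated errors. Its absolute value is at most $3\epsilon+3\epsilon+\epsilon=7\epsilon$.

For the agent, put $X_j=\sum_{t\in I_j}h_t(x_t)$. Then
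$$\sum_t\psi_t(x_t)+\pi_{M+1}\sum_t\varphi_t(x_t)=\sum_{j\le M}(\pi_{M+1}-\pi_j)X_j+\sum_{j<M}(\pi_j-\pi_{M+1})z_j.\tag{11}$$
The first sum on the right has mean zero, since $X_j$ depends only on $\omega_1,\dots,\omega_{j-1}$ and the agent's randomness. Each term of the second sum has mean
$$\mathbb E[(\pi_j-\pi_{j+1})z_j]=\frac{\mathbb E[e_j\omega_jz_j]}{\sqrt M}\ge\frac{3\epsilon}{32\sqrt M}.$$

Now let $\varphi'_t=(\varphi_t-7\epsilon/T)/15$ and $\psi'_t=(\psi_t-7\epsilon/T)/15$. These functions satisfy Assumption 2. Along $u$, each has a nonpositive total and a queue of at most $\epsilon\le B$. By (11),
$$\mathbb E\Big[\Big(\sum_t\psi'_t(x_t)\Big)^++\Big(\sum_t\varphi'_t(x_t)\Big)^+\Big]\ge\frac\epsilon{15}\Big(\frac{3(M-1)}{32\sqrt M}-14\Big)\ge c\epsilon\sqrt{M+1}.$$
For (a), take $f_t=\psi'_t$ and $g_t=\varphi'_t$. For (b), take both functions as constraints. In each case, some fixed choice of the signs attains at least the expectation. ■

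*Corollary 1:* If $\mathfrak R(\mathcal U)=\Omega(\sqrt T)$, then
$$\mathsf V(\mathcal U,B)=\tilde\Theta\big(\mathfrak R(\mathcal U)+\Gamma(\mathcal U,B)\big).$$
For fixed $n$, the same holds under the bandit feedback of Section IV.

*Proof:* The upper bounds are Theorems 1 and 2 with $R=\mathfrak R+1$. With linear losses and zero constraints, the mean action of a randomized algorithm is a deterministic learner with the same expected regret. Hence $\mathsf V\ge\mathfrak R$. Combine this with Theorem 3(a). ■

*Remark 2:* By Khintchine's inequality, the hypothesis holds as soon as $\mathcal U$ contains two constant sequences at distance $\Omega(1)$. The class need not be convex. Except when $M$ is bounded, the benchmark in Theorem 3 satisfies the constraint in (1) exactly, and in part (b) it solves (1).

*Remark 3:* The leaves of a shattered tree are $2\epsilon$-separated in the norm $\sum_t\|u_t\|$. Thus $N\le\log_2|\mathcal U|$ for a finite class. Competing with sets of experts is the subject of [10], [11], and we claim no novelty for this consequence. If $\mathcal U$ lies in a $d$-dimensional space of sequences, as schedules with a known period do, a volume comparison gives $N(\epsilon)\le d\log_2(1+T/\epsilon)$. In that case $\Gamma=\tilde O(B\sqrt d)$.

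## VI. Benchmarks With Bounded Drift

For $0\le\Delta\le T$, let $\mathcal U_\Delta$ be the class of $u\in\mathcal X^T$ with $\sum_{t\ge2}\|u_t-u_{t-1}\|\le\Delta$. Put $P=1+\Delta$. A solution of (1) is admissible whenever its drift is at most $\Delta$ and its backlog is at most $B$.

### A. The Minimax Rate

For $1\le\epsilon\le T$, write $H=T/\epsilon$ and
$$N^*(\epsilon)=\min\Big\{H,\ H^{2/3}P^{1/3},\ \max\{n,(H\Delta\sqrt n)^{1/2}\}\Big\}.$$

*Lemma 6:* For $\mathcal U_\Delta$, we have $N(\epsilon)\le CN^*(\epsilon)\log^2T$. If $\mathcal X=\mathbb B$, then also $N(\epsilon/8)\ge\lfloor N^*(\epsilon)\rfloor$.

*Proof:* See Appendix D. ■

*Theorem 4:* For $\mathcal X=\mathbb B$ and all $n,\Delta,B,T$, the value $\mathsf V(\mathcal U_\Delta,B)$ equals (2), up to powers of $\log T$ and factors depending on $m$. The upper bound holds for every $\mathcal X$, with regret $O(\sqrt{TP})$.

*Proof:* Projected gradient descent with stepsize $\eta$ and directions $p_t$ satisfies the standard inequality [1]
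$$\sum_t\langle p_t,x_t-u_t\rangle-\frac\eta2\sum_t\|p_t\|^2\le\sum_t\frac{\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2}{2\eta}\le\frac{2P}\eta.\tag{12}$$
Hence $\mathfrak R\le2\sqrt{TP}$. On the ball, $\mathfrak R\ge c\sqrt{TP}$ [21]. To see this, use random signs along one axis and let the benchmark choose the better endpoint on each of $\lfloor\Delta/2\rfloor+1$ nearly equal blocks.

The function $\epsilon\sqrt{N^*(\epsilon)}$ is nondecreasing, so Lemma 6 gives $\Gamma\le CB\sqrt{N^*(B)}\log T$. On the ball, it also gives $\Gamma\ge(B/8)\sqrt{N^*(B)}$ when $B\ge8$. When $B<8$, we have $B\sqrt{N^*(B)}\le\sqrt{8T}$, which is absorbed by $\mathfrak R$.

Finally, $B\sqrt{N^*(B)}$ is within a factor 2 of the minimum in (2). Theorem 1 and Corollary 1 complete the proof. ■

*Remark 4:* Take $B=\sqrt T$, for which $\sqrt{BT}=T^{3/4}$. In fixed dimension, the true rate is $T^{1/2}$ for a static benchmark and $T^{5/8}$ for $\Delta=1$. In high dimension it is $T^{2/3}$ in both cases. For fixed $n$ and $\Delta\ge1$, borrowing leaves the rate $\sqrt{T\Delta}$ unchanged exactly when $B\lesssim\max\{(T\Delta)^{1/3},\Delta\}$, up to logarithms.

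### B. A Closed-Form Algorithm

We now update the multiplier once per block of $\tau$ steps. A correction to the primal step lets the agent perform as if she had known the *next* block's multiplier in advance. For an integer $\tau\in[1,T]$, set
$$\rho=m\sqrt{TP}+8\tau\sqrt{mP}+\min\{B\sqrt{T/\tau},\sqrt{BT}\},\qquad\gamma=1/\rho,\qquad\eta=P/\rho.$$

Let $J_t$ be the matrix with rows $\nabla g_t^i(x_t)^{\mathsf T}$. In a block $[t_1,t_2]$ with multiplier $\mu$, define
$$A_t=\sum_{s=t_1}^tJ_s,\qquad\kappa_t=\sum_{s=t_1}^tJ_s(x_s-x_t),\qquad Y=\sum_{s=t_1}^{t_2}g_s(x_s).$$

**Algorithm 3: Closed-Form Updates for Bounded Drift.**

1. Use the epochs of Algorithm 1 with $V=58m\rho$ and $R=58m\sqrt{TP}$. Start each epoch with a new block, with $\mu=0$, and with any action in $\mathcal X$.
2. In each block, set $w_{t_1-1}=0$ and $w_t=4\gamma A_t^{\mathsf T}\kappa_t$ for $t_1\le t<t_2$.
3. At $t=t_2$, set $\mu'=\Pi_{[0,1]^m}(\mu+\gamma Y)$, $\beta=\mu'-\mu$, and $w_{t_2}=A_{t_2}^{\mathsf T}\beta$. The next block uses $\mu'$.
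4. At every time, set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta p_t)$, where $p_t=\theta\nabla f_t(x_t)+J_t^{\mathsf T}\mu+w_t-w_{t-1}$.

Each step takes $O(mn)$ arithmetic operations and one projection.

*Lemma 7:* Consider a block $I$ in which $u$ has drift $\Delta_I$, and put $Z=Y+\sum_{t\in I}J_t(u_t-x_t)$. Then
$$\sum_{t\in I}\Big[\langle p_t,x_t-u_t\rangle-\frac\eta2\|p_t\|^2\Big]\ge\theta\sum_{t\in I}[f_t(x_t)-f_t(u_t)]+\langle\mu',Y-Z\rangle-\frac{\|\beta\|^2}{8\gamma}-6\eta\tau(\theta+2m)^2-\frac{\Delta_I}\eta.$$

*Proof:* See Appendix E. ■

*Theorem 5:* Choose whichever of $\tau=1$ and $\tau=\lceil(B^2T/P)^{1/3}\rceil$ gives the smaller $\rho$. For every admissible $u\in\mathcal U_\Delta$, Algorithm 3 satisfies $\mathtt{Reg}(u)=O(\sqrt{TP})$ and
$$\mathtt{Back}(x)=O\Big(\big(\sqrt{TP}+\min\{\sqrt{BT},\ B^{2/3}T^{1/3}P^{1/6}\}\big)\log T\Big).$$
The constants depend only on $m$.

*Proof:* By Lemma 3, it suffices to verify (7). Complete an unfinished block with zero functions and a constant benchmark. This does not change the left side of (7). Index the blocks of the epoch by $j$. There are at most $2T/\tau$ of them.

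We have $\theta+2m\le3\rho/\sqrt{TP}$. Summing Lemma 7 and using (12) gives
$$\theta\sum_s[f_s(x_s)-f_s(u_s)]+\sum_j\langle\mu_{j+1},Y_j-Z_j\rangle\le111\rho+\sum_j\frac{\|\beta_j\|^2}{8\gamma}.\tag{13}$$

For each coordinate $i$ and each $\lambda\in[0,1]$, the dual projection gives
$$2\gamma(\lambda-\mu^i_{j+1})Y^i_j\le(\lambda-\mu^i_j)^2-(\lambda-\mu^i_{j+1})^2-(\beta^i_j)^2.$$
The queue $Q_t^i$ is the sum of $g_s^i(x_s)$ over a final segment of the epoch. Take $\lambda=1$ on the blocks contained in this segment and $\lambda=0$ on the earlier blocks. Telescoping from $\mu_1=0$ gives
$$\sum_iQ_t^i-\sum_j\langle\mu_{j+1},Y_j\rangle\le m\tau+\frac{m\rho}2-\sum_j\frac{\|\beta_j\|^2}{2\gamma}.\tag{14}$$

By convexity and (3), $Z_j^i$ is at most the change of the benchmark's $i$th queue over block $j$. That queue lies in $[0,B]$, so summation by parts gives
$$\sum_j\langle\mu_{j+1},Z_j\rangle\le mB+B\sum_{i,j}|\beta_j^i|\le mB+2m\rho+\sum_j\frac{\|\beta_j\|^2}{4\gamma}.\tag{15}$$
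The last step uses either $B|\beta_j^i|\le\gamma B^2+(\beta_j^i)^2/(4\gamma)$ or $|\beta_j^i|\le\gamma\tau$, according to which term attains the minimum in $\rho$.

Add (13)–(15). Since $B\le\rho$ and $\tau\le\rho/8$, the total is at most $(111+4m)\rho\le2V$. ■

## VII. Conclusion

We have determined, up to logarithmic factors, the cost of letting the benchmark use a long-term constraint. For a given class, this cost is governed by its probe dimension at scales up to the permitted backlog. For bounded drift, the result is the explicit rate (2), whose dimension-free form is attained with closed-form updates. The exact logarithmic factors and an efficient algorithm for the last term of (2) remain open.

## Appendix A: Proof of Lemma 1

For a nonempty $K\subset\mathcal U$, let $N(K,s)$ be the largest depth of a tree that is $\epsilon$-shattered by $K$ and uses only times after $s$. Write $G_t(v)=\sum_{j\le t}\langle a_j,v_j\rangle$.

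A rule keeps a state $(K,s,\gamma)$, initially $(\mathcal U,0,0)$. At time $t$, it partitions $K$ into the sets
$$K_j=\{v\in K:\lfloor(G_t(v)-G_s(v))/\epsilon\rfloor=j\}.$$
Call $j$ *full* if $K_j\ne\emptyset$ and $N(K_j,t)=N(K,s)$. Two full indices differ by at most 2. Indeed, if $j$ and $j'\ge j+3$ were full, the probe $G_t-G_s$ with threshold $(j+2)\epsilon$ would join their trees into one of depth $N(K,s)+1$.

A rule is specified by a list of at most $N(\epsilon)$ triples $(t,j,l)$ with distinct times, where $j,l$ are integers in $[-T/\epsilon-1,T/\epsilon]$. This gives the stated count. At a listed time, the rule moves to the state $(K_j,t,l\epsilon)$ and forecasts $l\epsilon$. At any other time, it forecasts $\gamma+j_0\epsilon$, where $j_0$ is the smallest full index, or zero if there is none.

Given $u$, list exactly those times at which the index $j$ of $u$ is not full, with $l=\lfloor G_t(u)/\epsilon\rfloor$. The set $K$ always contains $u$, and each listed time lowers $N(K,s)$. The list thus has at most $N(\epsilon)$ entries. The error is at most $\epsilon$ at listed times and at most $4\epsilon$ at other times.

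Finally, let $\hat G_t$ be the forecast clipped to $[\hat G_{t-1}-1,\hat G_{t-1}+1]$. If the forecast is lowered, then by induction
$$G_t(u)+4\epsilon\ge\hat G_t=\hat G_{t-1}+1\ge G_{t-1}(u)-4\epsilon+1\ge G_t(u)-4\epsilon.$$
The case in which it is raised is symmetric. ■

## Appendix B: Proof of Lemma 2

The second derivative of the $k$th logarithmic term in (6) is $\alpha_k$ times a variance of numbers in $[0,6\epsilon_k]$. It is therefore at most $W$, and $F_t''\le-LW$.

These terms are also nonincreasing in $\lambda$, so $Q_t=0$ implies $\lambda_{t+1}=0$. Hence $\lambda_{t+1}Q_t=\lambda_{t+1}(Q_{t-1}+y_t)$ in all cases.

Put $\delta=|\lambda_{t+1}-\lambda_t|$, and compare $F_t$ with $F_{t-1}$ at the point $\lambda_{t+1}$. The first two terms change by $(\lambda_{t+1}-\lambda_t)y_t$. Each bracket changes by $(\lambda_t-\lambda_{t+1})(d_t-d_{t-1})\le8\delta$. By strong concavity,
$$F_t(\lambda_{t+1})\le F_{t-1}(\lambda_t)-\frac{LW}2\delta^2+9L\delta\le F_{t-1}(\lambda_t)+\frac{81L}{2W}.$$
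The initial maximum is $\sum_k\alpha_k^{-1}\ln|\mathcal D_k|\le LW$. Since $W^2\ge64T$, we obtain $F_t(1)\le2LW$.

Let $q^k\in\mathcal Q_k$ approximate $q$ within $\epsilon_k$. The sequence $d^k=q^k-q^{k-1}+3\epsilon_k$ needs no clipping, so it belongs to $\mathcal D_k$. Keep only this term in the $k$th sum of $F_t(1)$, and use $d_t^k\le W$. The differences telescope in $k$, giving
$$Q_t+\sum_{s=t_0}^t\lambda_s(q_s^L-q_{s-1}^L-y_s)\le4LW.$$
Replacing $q^L$ by $q$ adds at most $2T\epsilon_L\le1\le LW$. ■

## Appendix C: Proof of Lemma 5

Descend from $\nu$, always moving to a child that holds the most members of $S$. There are at most $T$ steps, and at least $|S|/2$ members are left behind in total. Hence, at some node $\nu'$, both children hold at least $|S|/(2T)$ members. Let $A$ be the set of members of $S$ below $\nu'$, so that $|A|\ge|S|/T$.

Let $G_t(u)$ be the partial sums of the probe at $\nu'$, and let $\bar G_t$ be their lower median over $A$. Both start at zero and change by at most 1 per step. Set
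$$h_t(x)=\langle a_t,x\rangle-(\bar G_t-\bar G_{t-1}).$$
The partial sums of $h_t(u_t)$ are then $G_t(u)-\bar G_t$.

Say that $u\in A$ *exits* at the first time when $|G_t(u)-\bar G_t|\ge\epsilon$. The two children end at least $2\epsilon$ apart, so all members below one of them exit. Thus there is a first time $t^*$ at which at least $|S|/(8T^2)$ members exit. At most $|S|/(8T)$ members exit earlier. Let $I$ end at $t^*$. Then $|I|\ge\epsilon/2$.

After changing the sign of all $h_t$ if necessary, at least $|S|/(16T^2)$ members exit upward at $t^*$. Their totals lie in $[\epsilon,3\epsilon]$. By the median property, at least
$$\frac{|A|}2-\frac{|S|}{8T}\ge\frac{|S|}{16T^2}$$
members have not exited earlier and have totals in $[-3\epsilon,0]$. In both groups, all earlier partial sums have absolute value below $\epsilon$.

Split each group according to the child of $\nu'$, and according to a partition of its range of totals into at most $3T$ intervals of length $\epsilon/T$. Let $S_\pm$ be a largest part of each group, and let $z_\pm$ be a point of the corresponding interval. ■

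## Appendix D: Proof of Lemma 6

*Upper bound.* Take a shattered tree of depth $N=N(\epsilon)\ge1$. Each interval has length at least $\epsilon$, so $N\le H$. Call a node *short* if its interval has length at most $2T/N$. Every path has at least $N/2$ short nodes.

Let $\Lambda=1+\lceil\log_2T\rceil$, and extend sequences constantly to length $2^{\Lambda-1}$. A family of vectors $(\zeta_D)$, indexed by the dyadic intervals $D$, defines the sequence $\sum_{D\ni t}\zeta_D$. We evaluate probes on such families in this way.

A sequence $u\in\mathcal U_\Delta$ is represented by $h_{\rm root}=u_1$ and $h_D=u_{\min D}-u_{\min D'}$, where $D'$ is the parent of $D$. Each level uses each increment of $u$ at most once. Hence
$$\|h_D\|\le2,\qquad\sum_{D\ne\rm root}\|h_D\|\le\Lambda\Delta.$$

Let $\zeta$ have independent Laplace coordinates of scale $b=N/(4\Lambda H\ln6T)\le1$. Given a finite set $\mathcal G\subset\mathbb R^n$, let $\mathsf P$ be the law of $\zeta$ after an independent uniform element of $\mathcal G$ is added to its root coefficient.

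Descend the tree while keeping a set $\mathcal C$ of coefficient families, initially all of them. At a short node, keep whichever of $\mathcal C\cap\{\phi>z\}$ and $\mathcal C\cap\{\phi<z\}$ has smaller $\mathsf P$-mass, and turn accordingly. At other nodes, turn left. We reach a leaf $u$ with $\mathsf P(\mathcal C)\le2^{-N/2}$.

Let $S$ be the symmetric set on which $|\phi|<\epsilon$ at all short nodes of this path. Then $h+S\subset\mathcal C$. A short probe is a linear form $\sum_iw_i\zeta_i$ with $\|w\|\le\bar w:=2\Lambda T/N$. Thus
$$\mathbb Ee^{\pm\phi(\zeta)/(2b\bar w)}=\prod_i\Big(1-\frac{w_i^2}{4\bar w^2}\Big)^{-1}\le\frac43.$$
Since $\epsilon/(2b\bar w)=\ln6T$, Markov's inequality and a union bound give $\mathbb P(\zeta\in S)\ge1/2$.

Let $h'$ be $h$ with any one element of $\mathcal G$ subtracted from its root coefficient. Symmetry of $S$ and the arithmetic–geometric mean inequality give
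$$\mathbb P(\zeta\in h'+S)\ge\mathbb E\Big[\mathbf 1_S(\zeta)\exp\Big(-\sum_i(|h'_i|-|\zeta_i|)^+/b\Big)\Big].$$
Apply Jensen's inequality conditionally on $S$, and use $\mathbb E(|h'_i|-|\zeta_i|)^+\le\min\{|h'_i|,|h'_i|^2/b\}$. Comparing with the upper bound on $\mathsf P(\mathcal C)$ yields
$$\frac{N\ln2}2\le\ln(2|\mathcal G|)+2\sum_i\min\{|h'_i|/b,\ |h'_i|^2/b^2\}.$$

We use this twice, noting that $1/b\le C\Lambda^2H/N$.

- With $\mathcal G=\{0\}$, it gives $N\le C\Lambda P/b^2$, so $N^3\le C\Lambda^5PH^2$.
- With $\mathcal G=b\mathbb Z^n\cap[-1,1]^n$, we can make every root coordinate of $h'$ at most $b$ in absolute value. This gives $N\le Cn\Lambda+C\Lambda^3\sqrt n\,\Delta H/N$.

Together with $N\le H$, these prove the upper bound.

*Lower bound.* Put $N=\lfloor N^*(\epsilon)\rfloor\ge1$, $\alpha=N/(4H)\le1/4$, and $k=\min\{n,\lfloor\alpha^{-2}\rfloor\}$. Take $N$ consecutive intervals of length $\lfloor T/N\rfloor$, and arrange them in consecutive groups of $k$, the last possibly smaller. The probe on the $j$th interval of a group sums the $j$th coordinate, with threshold zero.

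Given a sign for each interval, let $u$ be constant on each group, with its $j$th coordinate equal to $\alpha$ times the $j$th sign of that group. Set unused coordinates to zero, and keep $u$ constant after the last group. Then $u_t\in\mathbb B$, and the margin is $\alpha\lfloor T/N\rfloor\ge\epsilon/8$.

The drift is zero if $N\le k$. Otherwise it is at most $2\alpha N/\sqrt k$, and there are two cases.

- If $k=n$, then $N^2\le H\Delta\sqrt n$, so the drift is at most $\Delta/2$.
- If $k=\lfloor\alpha^{-2}\rfloor$, then $1<\alpha^2N\le P/16$. Thus $\Delta>15$, and the drift is at most $2\sqrt2\,\alpha^2N\le\Delta$.

Hence $u\in\mathcal U_\Delta$ for every choice of signs. ■

## Appendix E: Proof of Lemma 7

Put $\chi=m\gamma\eta\tau^2$ and $v=\beta-4\gamma\kappa_{t_2}$. The choice of $\rho$ gives $\chi\le1/64$ and $\gamma\tau\le1/8$. We use the bounds
$$\|A_t\|\le\sqrt m\,\tau,\qquad\|\kappa_t\|\le2\sqrt m\,\tau,\qquad\|\beta\|\le\gamma\sqrt m\,\tau,$$
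together with $\kappa_{t_1}=0$ and $\kappa_{t+1}-\kappa_t=-A_t(x_{t+1}-x_t)$.

For $t>t_1$, the increment of $4\gamma A_t^{\mathsf T}\kappa_t$ is
$$4\gamma J_t^{\mathsf T}\kappa_t-4\gamma A_{t-1}^{\mathsf T}A_{t-1}(x_t-x_{t-1}),$$
which has norm at most $m+4\chi\|p_{t-1}\|$. Therefore
$$\|p_t\|\le\theta+2m+4\chi\|p_{t-1}\|\mathbf 1_{t>t_1}+\sqrt m\,\tau\|v\|\mathbf 1_{t=t_2}.$$
Squaring, summing and using $48\chi^2\le1/2$ gives
$$\eta\sum_{t\in I}\|p_t\|^2\le6\eta\tau(\theta+2m)^2+\frac{\|v\|^2}{8\gamma}.\tag{16}$$

Summation by parts gives
$$\sum_{t\in I}\langle w_t-w_{t-1},x_t-u_t\rangle=\langle\beta,A_{t_2}(x_{t_2}-u_{t_2})\rangle-\sum_{t=t_1}^{t_2-1}\langle w_t,x_{t+1}-x_t\rangle+\sum_{t=t_1}^{t_2-1}\langle w_t,u_{t+1}-u_t\rangle.$$
We bound the three terms on the right in turn.

First, $A_{t_2}(x_{t_2}-u_{t_2})=Y-Z-\kappa_{t_2}+\sum_{s\in I}J_s(u_s-u_{t_2})$. The first term is thus at least $\langle\beta,Y-Z-\kappa_{t_2}\rangle-\chi\Delta_I/\eta$.

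The second term, including its sign, equals
$$4\gamma\sum_{t=t_1}^{t_2-1}\langle\kappa_t,\kappa_{t+1}-\kappa_t\rangle\ge2\gamma\|\kappa_{t_2}\|^2-2\chi\eta\sum_{t\in I}\|p_t\|^2.$$

The third term is at least $-8\chi\Delta_I/\eta$.

Now use $2\gamma\|\kappa_{t_2}\|^2-\langle\beta,\kappa_{t_2}\rangle=(\|v\|^2-\|\beta\|^2)/(8\gamma)$, and add the contribution of $\theta\nabla f_t(x_t)+J_t^{\mathsf T}\mu$. Since $2\chi\le1/2$ and $9\chi\le1$, the left side of the lemma is at least
$$\theta\sum_{t\in I}[f_t(x_t)-f_t(u_t)]+\langle\mu',Y-Z\rangle+\frac{\|v\|^2-\|\beta\|^2}{8\gamma}-\eta\sum_{t\in I}\|p_t\|^2-\frac{\Delta_I}\eta.$$
Substituting (16) completes the proof. ■

## References

[1] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[2] X. Cao and K. J. R. Liu, "Online convex optimization with time-varying constraints and bandit feedback," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

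[3] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[4] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Trans. Signal Process.*, vol. 65, no. 24, 2017.

[5] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024.

[6] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[7] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, 2009.

[8] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," in *Proc. ICML*, 2019.

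[9] M. J. Neely, *Stochastic Network Optimization With Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[10] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "A new benchmark for online learning with budget-balancing constraints," arXiv:2503.14796, 2025.

[11] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "Optimally pacing budget spending and learning," arXiv:2610.11074, 2026.

[12] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, vol. 161, 2015.

[13] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[15] N. Cesa-Bianchi and G. Lugosi, "On prediction of individual sequences," *Ann. Statist.*, vol. 27, no. 6, 1999.

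[16] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[17] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[18] A. Agarwal, O. Dekel, and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," in *Proc. COLT*, 2010.

[19] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *J. Mach. Learn. Res.*, vol. 18, 2017.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.
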